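\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\C{\mathbf C}\def\I{\mathbf I}\def\one{\mathbf 1}
\def\bQ{\bar Q}\def\bw{\bar w}\def\ls{\lambda_\star}\def\eps{\varepsilon}

\title{Random Matrix Analysis of Low Density Separation:\\ Sharp Threshold, Non-Gaussian Scores and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QLDS is a linear semi-supervised classifier that fits the labels by least squares and rewards large squared margins on unlabeled points. Feofanov, Tiomoko and Virmaux stated that its scores are asymptotically Gaussian for concentrated data, and announced a finite-size correction of order $n^{-1/2}$. We prove a finite-sample theorem that corrects and strengthens this statement. The empirical distribution function of the scores and the realized classification error are within $C/\sqrt n$ of explicit deterministic predictions, in expected absolute value, and this rate is optimal. The predicted law is a Gaussian convolved with one projection of the data; the Gaussian formula can fail under its original hypotheses. We assume only a moment bound on quadratic forms, which allows dependent coordinates, polynomial tails and unequal class covariances. The theorem holds at any fixed distance above the convexity threshold of QLDS, which we determine by a variational formula. Convergence is also almost sure and uniform in the hyperparameters, which yields a selection rule that asymptotically matches the oracle.
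\end{abstract}

\section{Introduction}

Unlabeled observations help a classifier when their distribution says something about the labels. The low density separation (LDS) assumption \cite{CZ} is one such link: the decision boundary should avoid the regions where data accumulate. A method built on it must decide how much weight to give to the unlabeled points, and this calls for an accurate prediction of its error.

Feofanov, Tiomoko and Virmaux \cite{FTV} introduced a tractable method of this kind, QLDS, and studied it when the dimension $d$ is proportional to the sample size $n$. Their main theorem states that, for data with sub-Gaussian concentration of all Lipschitz functions, the score of an unlabeled point is asymptotically Gaussian and the error is a function of the class means and covariances. They add, without a proof for the error, that the finite-size correction has order $n^{-1/2}$. They leave heavy-tailed data aside.

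Three difficulties remain. First, the unlabeled term of QLDS is concave, so one has to know for which hyperparameters the problem has a solution. Second, the Gaussian claim rests on a central limit theorem for projections in \emph{most} directions, whereas the learned vector has a macroscopic component in a direction fixed by the class means. Third, the error is a discontinuous function of dependent scores, and the points on which it is measured take part in training. Concentration inequalities combined with smoothing do not give the rate $n^{-1/2}$ for it.

Our contributions are as follows. 1) We identify the convexity threshold of QLDS (Theorem~\ref{th:edge}). 2) Above it, we determine the law of the scores and the classification error with accuracy $C/\sqrt n$, under finitely many moments (Theorem~\ref{th:main}). The rate cannot be improved, and no formula based on means and covariances alone can replace ours. 3) We prove almost sure convergence uniformly in the hyperparameters and deduce a consistent selection rule (Corollary~\ref{cor:select}).

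Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:frame} recalls the model. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} shows that they are sharp, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

\section{Related Work}\label{sec:rel}

\paragraph{Semi-supervised Learning in Large Dimension.}
Mai and Couillet \cite{MC} analyzed centered graph regularization, whose linear version is a special case of QLDS. L\'eger and Couillet \cite{LC} studied a multi-task variant and also stated a Gaussian limit for concentrated data. Lelarge and Miolane \cite{LM} computed the Bayes risk for isotropic Gaussian mixtures. These results are asymptotic.

\paragraph{Non-Gaussian Scores.}
The form of our limit, a projection of the data plus an independent Gaussian, is known in supervised learning with convex losses. Mai and Liao \cite{ML} obtained it for linear factor mixtures. Yaakoubi et al.\ \cite{YLTL} derived it for concentrated data, assuming a Gaussian approximation of the estimator. The closest theorem is that of Zhang et al.\ \cite{ZLTL}. It assumes a Poincar\'e inequality and a convex loss of bounded slope, concerns a fresh test point, and averages over the training set. It asserts no rate, although its proof uses an $n^{-1/8}$ bound for a perturbed problem. That work allows general convex penalties, which we do not. We treat a loss that is concave on part of the sample, control the realized error on the training points, and obtain the optimal rate. To our knowledge, this rate is new under our assumptions even for the supervised ridge classifier.

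\paragraph{Random Matrix and Probabilistic Tools.}
Deterministic equivalents and local laws for sample covariance matrices are known under concentration of quadratic forms \cite{Lou,MM}, and extreme eigenvalues with dependent coordinates are studied in \cite{CT}. We need weights of both signs, two populations and finitely many moments, so we give a direct proof. It uses the martingale interpolation of Cheng and Montanari \cite{CM}, to which we add an argument that preserves positive definiteness. Our threshold is a formula of Lehner's type \cite{Leh}; see \cite{MS} for block Wishart matrices. The normal approximation combines leave-one-out identities, as in \cite{EK}, with Stein's method \cite{CGS}, which Chatterjee \cite{Cha} applied to local fields of spin glasses. The final self-bounding step follows an idea of Bolthausen \cite{Bol}. For supervised ridge regression, leave-one-out estimation of error distributions is studied in \cite{PRT}.

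\section{Framework}\label{sec:frame}

\paragraph{Notations}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard normal distribution function. The indices $j,j'\in\{1,2\}$ denote classes and $i,k,m$ denote samples. A class quantity carrying a sample index refers to the class of that sample.

\paragraph{Semi-supervised Setting}
The columns $x_1,\dots,x_n$ of $X\in\R^{d\times n}$ belong to two classes $\mathcal C_1,\mathcal C_2$, and each is labeled or unlabeled. This splits the indices into four deterministic \emph{groups}, of sizes $n_{\ell j}$ and $n_{uj}$, with totals $n_\ell$ and $n_u$. A labeled point of $\mathcal C_j$ has $y_i=(-1)^j$, and we put $y_i=0$ for unlabeled points. For $x$ in class $j$, let $\mu_j=\E x$ and $\C_j=\E xx^\top$.

\paragraph{QLDS}
For hyperparameters $\theta=(\lambda,\alpha_\ell,\alpha_u)$, the objective of \cite{FTV} is
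\[
\frac{\alpha_\ell}2\sum_{i\text{ labeled}}\Big(y_i-\frac{\omega^\top x_i}{\sqrt n}\Big)^2-\frac{\alpha_u}2\sum_{i\text{ unlabeled}}\Big(\frac{\omega^\top x_i}{\sqrt n}\Big)^2+\frac\lambda2|\omega|^2 .
\]
Put $a_i=\alpha_\ell$ for labeled points and $a_i=-\alpha_u$ for the others. The Hessian and the score, normalized as in \cite{FTV}, are
\[
H=\lambda\I+\frac1n\sum_i a_ix_ix_i^\top,\qquad f(x)=w^\top x,\qquad w=\frac1nH^{-1}Xy .
\]
The problem is strictly convex when $\lambda$ exceeds $\hat\lambda=\lambda_{\max}(-\frac1n\sum_ia_ix_ix_i^\top)$, and it is unbounded below when $\lambda<\hat\lambda$. We set $w=0$ if $\lambda\le\hat\lambda$. A point is assigned to $\mathcal C_1$ if $f(x)<0$ and to $\mathcal C_2$ otherwise. The \emph{transductive error} $\hat\eps$ is the fraction of misclassified unlabeled points.

\section{Theoretical Analysis and Its Application}\label{sec:theory}

\subsection{Assumptions}

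Fix a constant $L\ge1$.

\begin{assumption}[Moments of the data]\label{as:data}
The $x_i$ are independent, and identically distributed within each class. For $x$ in class $j$, we have $\mathrm{Cov}(x)\succeq\I/L$, $\|\C_j\|\le L$, and
\[
\big\|x^\top Bx-\tr(B\C_j)\big\|_{L^{10}}\le L\|B\|_F\qquad\text{for all }B\in\R^{d\times d}.
\]
\end{assumption}

The concentration assumption of \cite{FTV}, with bounded means, implies this one by Adamczak's Hanson--Wright inequality \cite{Ada}. The assumption also holds for well-conditioned affine images, with bounded mean, of vectors whose independent standardized coordinates have bounded twentieth moments \cite[Lemma B.26]{BS}. Such data may be discrete or have polynomial tails.

\begin{assumption}[Sizes]\label{as:size}
We have $n/L\le d\le Ln$, and each group has at least $n/L$ elements.
\end{assumption}

No ratio, mean or spectrum is required to converge.

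\subsection{Main results}

\begin{definition}[Convexity threshold]
For a matrix $G\succ0$, let $\delta_j(G)=\frac1n\tr(\C_jG)$. Call $G$ \emph{feasible} if $\alpha_u\delta_j(G)<1$ for $j=1,2$. Define
\[
b_i(G)=\frac{a_i}{1+a_i\delta_i(G)},\qquad \mathcal F(G)=G^{-1}-\frac1n\sum_ib_i(G)\C_i,\qquad
\ls=\inf_{G\text{ feasible}}\lambda_{\max}\big(\mathcal F(G)\big).
\]
\end{definition}

\begin{theorem}\label{th:edge}
Under Assumptions~\ref{as:data} and~\ref{as:size}, for all $\alpha_\ell,\alpha_u\in[0,L]$ and $\eta>0$,
\[
\P\big(|\hat\lambda-\ls|\ge\eta\big)\le C(L,\eta)\,n^{-3}.
\]
\end{theorem}

We therefore fix an arbitrarily small $\eta>0$ and work on
\[
\Theta=\big\{(\lambda,\alpha_\ell,\alpha_u):\ \alpha_\ell,\alpha_u\in[0,L],\ \ \ls(\alpha_\ell,\alpha_u)+\eta\le\lambda\le1/\eta\big\}.
\]
From now on, $c,C>0$ denote constants that depend only on $L$ and $\eta$.

\begin{definition}[Score statistics]\label{def:stat}
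For $\theta\in\Theta$, let $\bQ$ be the smallest feasible solution of $\mathcal F(G)=\lambda\I$. Put $\delta_j=\delta_j(\bQ)$, $b_i=b_i(\bQ)$, $\tilde y_i=y_i/(1+a_i\delta_i)$, and
\begin{gather*}
\bw=\frac1n\bQ\sum_i\tilde y_i\mu_i,\qquad V_{jj'}=\frac1n\tr(\C_j\bQ\C_{j'}\bQ),\\
\nu_j=\frac1n\sum_{i\in\mathcal C_j}b_i^2,\qquad s_j=\frac1n\sum_{i\in\mathcal C_j}\E(\tilde y_i-b_i\bw^\top x_i)^2 .
\end{gather*}
With $\Gamma_{jj'}=V_{jj'}\nu_{j'}$, define
\[
\begin{pmatrix}\sigma_1^2\\ \sigma_2^2\end{pmatrix}=(\I_2-\Gamma)^{-1}V\begin{pmatrix}s_1\\ s_2\end{pmatrix},
\qquad F_j(t)=\E_{x\in\mathcal C_j}\,\Phi\Big(\frac{t-\bw^\top x}{\sigma_j}\Big).
\]
\end{definition}

Lemma~\ref{lem:det} shows that these objects exist and that $c\le\sigma_j\le C$. Thus $F_j$ is the law of $\bw^\top x$ convolved with $\mathcal N(0,\sigma_j^2)$. We compare it with the empirical law of the normalized scores in a group $J$:
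\[
Z_m=(1+a_m\delta_m)f(x_m)-\delta_my_m,\qquad \hat F_J(t)=\frac1{|J|}\sum_{m\in J}\one\{Z_m\le t\}.
\]
For an unlabeled point, $Z_m=(1-\alpha_u\delta_m)f(x_m)$ is a positive multiple of the score.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:data} and~\ref{as:size} hold, let $J$ be the labeled or the unlabeled group of class $j$, and put
\[
\eps_\star=\frac{n_{u1}}{n_u}\big(1-F_1(0)\big)+\frac{n_{u2}}{n_u}F_2(0).
\]
\begin{enumerate}
\item[(i)] For every $n$ and every $\theta\in\Theta$,
\[
\sup_{t\in\R}\ \E\big|\hat F_J(t)-F_j(t)\big|\le\frac C{\sqrt n},\qquad \E\,|\hat\eps-\eps_\star|\le\frac C{\sqrt n}.
\]
In particular, every unlabeled point $x_m$ of class $j$ satisfies
\[
\sup_{t\in\R}\big|\P\big((1-\alpha_u\delta_j)f(x_m)\le t\big)-F_j(t)\big|\le\frac C{\sqrt n}.
\]
\item[(ii)] Along any sequence of data sets with $n\to\infty$ and $L,\eta$ fixed, almost surely,
\[
\sup_{\theta\in\Theta}\sup_{t\in\R}\big|\hat F_J(t)-F_j(t)\big|\to0,\qquad \sup_{\theta\in\Theta}|\hat\eps-\eps_\star|\to0 .
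\]
\end{enumerate}
\end{theorem}

For Gaussian data, $F_j$ is the law $\mathcal N(\bw^\top\mu_j,\ \bw^\top\mathrm{Cov}(x)\bw+\sigma_j^2)$, so a Gaussian limit as in \cite{FTV} holds, now with a rate. For general data with identity covariances, put $\kappa_j=\frac1n\sum_{i\in\mathcal C_j}b_i$. Then
\[
\bQ^{-1}=(\lambda+\kappa_1+\kappa_2)\I+\sum_j\kappa_j\mu_j\mu_j^\top,\qquad \delta_j=\frac{d/n}{\lambda+\kappa_1+\kappa_2}+O(1/n).
\]
(The factor $d/n$ is missing from the fixed point equation printed in \cite{FTV}.) Here $\bw$ lies in the span of $\mu_1,\mu_2$, and the error depends on the whole law of the data along this direction.

\subsection{Application to hyperparameter selection}

The selection rule of \cite{FTV} minimizes the Gaussian error formula, which need not be the error of the classifier. Theorem~\ref{th:main} offers a replacement: after normalization, labeled and unlabeled scores have the same limit, so the error can be read from the labeled points. Define
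\[
h_m=\frac1nx_m^\top H^{-1}x_m,\qquad \hat\eps_{\rm loo}=\frac1{n_\ell}\sum_{m\text{ labeled}}\one\{y_mf(x_m)\le h_m\}.
\]
This is the classical leave-one-out shortcut, and it needs one fit per candidate.

\begin{corollary}\label{cor:select}
In the setting of Theorem~\ref{th:main}(ii), suppose $n_{\ell1}/n_\ell-n_{u1}/n_u\to0$. Let $\hat\theta$ minimize $\hat\eps_{\rm loo}$ over a nonempty, possibly data-dependent set $\Theta'\subset\Theta$. Then $\hat\eps(\hat\theta)-\min_{\theta\in\Theta'}\hat\eps(\theta)\to0$ almost surely.
\end{corollary}

For a fixed finite grid of pairs $(\alpha_\ell,\alpha_u)$, Theorem~\ref{th:edge} shows that the observable condition $\hat\lambda+2\eta\le\lambda\le1/\eta$ guarantees $\theta\in\Theta$, almost surely for large $n$.

\section{Sharpness of the Results}\label{sec:ex}

\begin{proposition}[The rate is optimal]
Under Assumptions~\ref{as:data} and~\ref{as:size}, let $\theta\in\Theta$ have $\alpha_u=0$. For $n\ge C$ and every $e\in\R$, we have $\E|\hat\eps-e|\ge c/\sqrt n$.
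\end{proposition}

\begin{proof}
Given the labeled data, $n_u\hat\eps$ is a sum of independent Bernoulli variables. Those of class 2 have a parameter $p$ with $\E|p-F_2(0)|\le C/\sqrt n$, by Theorem~\ref{th:main}. Since $\sigma_2\ge c$ and $\E(\bw^\top x)^2\le C$, we have $c\le F_2(0)\le1-c$. So the conditional variance of $n_u\hat\eps$ is at least $cn$ with probability at least $1/2$. On that event, the classical Berry--Esseen theorem shows that every interval of length $c\sqrt n$ has conditional probability at most $1/2$.
\end{proof}

\begin{proposition}[Means and covariances do not determine the error]
There are two models satisfying the hypotheses of \cite{FTV}, with the same means, identity covariances, sizes and hyperparameters, whose errors differ asymptotically by at least $\Phi(-2)/2$. In one of them, the scores have no Gaussian limit.
\end{proposition}

\begin{proof}
Take four equal groups, $\theta=(1,1,0)$, $d/n\to c_0<1$ and $\mu_j=2(-1)^je_1$. In the first model, the noise is standard Gaussian. In the second, its first coordinate is replaced by a uniform variable on $[-\sqrt3,\sqrt3]$. Both noises are isotropic Lipschitz images of a Gaussian vector.

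Taking $G=t\I$ with $t\to\infty$ gives $\ls\le0$. The quantities $\bQ,\bw,\sigma_j$ are the same in both models. The matrix $\bQ$ is diagonal, $\I/4\preceq\bQ\preceq\I$ and $\delta_j\le5$. Hence $\bw=\tau e_1$ with $\frac1{24}\le\tau\le1$. Also $V_{jj'}\le25d/n$, $\nu_j\le1$ and $s_j\le12$. Thus $\sigma_1=\sigma_2=\sigma=O(\sqrt{c_0})$ for small $c_0$, with an absolute constant.

In the first model, $\eps_\star=\Phi(-2\tau/\sqrt{\tau^2+\sigma^2})\ge\Phi(-2)$. In the second, $(-1)^j\bw^\top x\ge\tau(2-\sqrt3)$. Hence $\eps_\star\le\Phi(-\tau(2-\sqrt3)/\sigma)\le\Phi(-2)/2$ for a small fixed $c_0$. In that model, every subsequential limit of $F_j$ is a nondegenerate uniform law convolved with a Gaussian, and so has a negative fourth cumulant. Theorem~\ref{th:main} concludes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We determined when QLDS is well posed and, in that range, obtained its score law and its error at the optimal rate under a moment condition. Our constants depend on the distance $\eta$ to the threshold and on the proportion of labels. The window $\lambda-\ls\to0$, where QLDS approaches spectral clustering, and the regime $n_\ell=o(n)$ are not covered. We have not optimized the number of moments.

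\appendix

\section{Solution of the Fixed Point Equations}\label{app:det}

Throughout the appendices we may assume $n\ge C$, since the upper bounds are trivial otherwise. Assumption~\ref{as:data} gives $|\mu_j|^2\le L$ and
\begin{equation}\label{eq:mom}
\|v^\top x_i\|_{L^{20}}\le\sqrt{2L}\,|v|,\qquad \|x_i^\top Bx_i\|_{L^{10}}\le2L\tr B\quad\text{for }B\succeq0 .
\end{equation}
We write $C_L$ for constants that depend only on $L$.

\begin{lemma}\label{lem:det}
(a) We have $|\ls|\le C_L$. For $z>\ls$, the equation $\mathcal F(G)=z\I$ has a smallest feasible solution $\bQ(z)$. The matrix $\bQ(z)$ is nonincreasing in $z$, the numbers $b_i(z)=b_i(\bQ(z))$ are nondecreasing, and
\[
\|\bQ(z)\|\le(z-\ls)^{-1},\qquad |b_i(z)|+\|\bQ(z)^{-1}\|\le C_L(1+|z|).
\]
(b) For $\theta\in\Theta$, we have $\|(\I_2-\Gamma)^{-1}\|\le C$ and $c\le\sigma_j\le C$.
\end{lemma}

\begin{proof}
(a) The bound $b_i(G)\le L$ gives $\ls\ge-L^2$, and the choice $G=\I/(2L^3)$ gives $\ls\le C_L$.

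Let $G_+$ be feasible with $\mathcal F(G_+)\preceq z\I$. Each $b_i(G)$ is nonincreasing in $G$, whatever the sign of $a_i$. Hence $z\I+\frac1n\sum_ib_i(G)\C_i\succeq G_+^{-1}$ for $0\preceq G\preceq G_+$. The map $G\mapsto(z\I+\frac1n\sum_ib_i(G)\C_i)^{-1}$ is therefore a continuous, order-preserving map of this order interval into itself. Its iterates from $0$ increase to a fixed point $\bQ(z)\succ0$, which lies below every such $G_+$.

For $\ls<z'<z$ we may take $G_+=\bQ(z')$. This gives both monotonicity claims, and then $\bQ(z)^{-1}\succeq\bQ(z')^{-1}+(z-z')\I$. Letting $z'\downarrow\ls$ bounds $\|\bQ(z)\|$. For labeled points, $0\le b_i\le L$. For an unlabeled point of class $j$, the positivity of $\bQ(z)^{-1}$ gives $\frac{n_{uj}}{nL}|b_i|\le z+L^2$. The last bound follows.

We will often combine (a) with the identity
\begin{equation}\label{eq:den}
(1+a_i\delta_i)^{-1}=1-b_i\delta_i .
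\end{equation}
It shows that $c\le1+a_i\delta_i(\bQ(z))\le C$ for $\theta\in\Theta$ and $z\in[\lambda-3\eta/4,\lambda]$.

(b) Use primes for the quantities at $z=\lambda-\eta/2$, and put $v_j=\delta_j-\delta_j^2/\delta_j'\in[0,C]$. Since $b_i\delta_i<1$, we have $0<1+b_i(\delta_i'-\delta_i)\le\delta_i'/\delta_i$. Therefore
\[
b_i-b_i'=\frac{b_i^2(\delta_i'-\delta_i)}{1+b_i(\delta_i'-\delta_i)}\ge b_i^2v_i,\qquad
E:=\bQ^{-1}-(\bQ')^{-1}\succeq\frac\eta2\I+\sum_j\nu_jv_j\C_j .
\]
By Cauchy--Schwarz, $\delta_j^2\le\delta_j'\cdot\frac1n\tr(\C_j\bQ(\bQ')^{-1}\bQ)$. This means that $v_j\ge\frac1n\tr(\C_j\bQ E\bQ)$, so $v_j\ge c+(\Gamma v)_j$. As $\Gamma$ has nonnegative entries, we get $v_j\ge c$ and $\Gamma v\le(1-c)v$ entrywise. Thus $(\I_2-\Gamma)^{-1}=\sum_{r\ge0}\Gamma^r$ is bounded, and $(Vs)_j\le\sigma_j^2\le C$.

Finally, $V_{jj'}\ge L^{-2}\tr(\bQ^2)/n\ge c$. For a labeled point, let $Y=\tilde y_i-b_i\bw^\top x_i$. Then $(b_i\bw^\top\mu_i)^2\le L^2\,\mathrm{Var}\,Y$, so $c\le\tilde y_i^2\le2L^2\,\E Y^2$. Hence $s_j\ge c$.
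\end{proof}

\section{Convexity of QLDS}\label{app:conv}

For a set $S$ of samples, $X^S$ and $H^S$ denote $X$ and $H$ with these samples removed. The normalization $1/n$ is kept. Let $\mathcal B=\{\I,\ \C_j,\ \C_j\bQ\C_{j'}: j,j'=1,2\}$.

\begin{proposition}\label{pr:res}
Let $\theta\in\Theta$, $|S|\le2$, and let $u$ be a deterministic unit vector. With probability at least $1-Cn^{-3}$,
\begin{gather}
H^S\succeq\tfrac\eta4\I,\qquad \max_{B\in\mathcal B}\big|\tr B\big((H^S)^{-1}-\bQ\big)\big|\le C\sqrt n,\label{eq:good}\\
\big|u^\top\big((H^S)^{-1}-\bQ\big)u\big|\le Cn^{-1/10}.\label{eq:iso}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Interpolation.} Number the samples so that $S$ comes last, and put $N=n^{1/10}$. On $[\lambda-3\eta/4,\lambda-\eta/2]$, the function $\tr\bQ(z)$ is monotone and at most $Cn$. By the pigeonhole principle, this interval contains points $z_0$ and $z_1=z_0+1/N$ with $\tr(\bQ(z_0)-\bQ(z_1))\le Cn/N$. For $z\in\{z_0,z_1,\lambda\}$, let
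\[
H_k(z)=z\I+\frac1n\sum_{i\le k}a_ix_ix_i^\top+\frac1n\sum_{i>k}b_i(z)\C_i,\qquad G_k(z)=H_k(z)^{-1}.
\]
Then $G_0(z)=\bQ(z)$, and $H_k(z)\succeq H_k(z_0)+(z-z_0)\I$ by Lemma~\ref{lem:det}. When $H_k(z_0)\succ0$, define
\[
e_k=\max_{z,\ B\in\mathcal B}\frac1n\big|\tr B(G_k(z)-\bQ(z))\big|,\qquad \Psi_k=n+\tr G_k(z_0)^{20}.
\]
Call $k$ \emph{regular} if $H_k(z_0)\succ0$, $e_k\le1/N$ and $\Psi_k\le n^2$. The index $0$ is regular. If $k$ is regular, then $\|G_k(z_0)\|\le N$, so
\[
G_k(z_0)-G_k(z_1)\succeq G_k(z_0)-\big(H_k(z_0)+\I/N\big)^{-1}\succeq\frac{G_k(z_0)^2}{2N}.
\]
The left side has trace at most $Cn/N$. Hence, for a regular $k$ and all three values of $z$,
\begin{equation}\label{eq:reg}
\|G_k(z)\|\le N,\qquad \|G_k(z)\|_F^2\le Cn,\qquad \|G_k(\lambda)\|\le2/\eta .
\end{equation}

\emph{Probabilistic estimates.} On the event that $0,\dots,i-1$ are regular, put
\[
P_i=\big(H_{i-1}(z)-b_i(z)\C_i/n\big)^{-1}.
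\]
We drop $z$ from the notation. The matrix $P_i$ depends only on $x_1,\dots,x_{i-1}$. It satisfies $0\prec P_i\preceq2G_{i-1}$ and, in operator norm,
\begin{equation}\label{eq:P}
G_{i-1}=P_i-\tfrac1nb_iP_i\C_iP_i+O(N^3/n^2).
\end{equation}
Write $\langle M\rangle_i=\frac1n(x_i^\top Mx_i-\tr M\C_i)$. In the estimates below, every term of index $i$ is set to zero off the event just mentioned.

Suppose that adapted variables $Y_i$ have conditional $L^{10}$ norms at most $\tau$ given the past. By the Burkholder and Doob inequalities, the maximal partial sum of their conditionally centered versions has $L^{10}$ norm at most $C\tau\sqrt n$. The same holds for the $|Y_i|$. So, with probability at least $1-Cn^{-4}$, we have $\sum_i|Y_i|\le2\tau n$, and also $\max_k|\sum_{i\le k}Y_i|\le\tau n/N$ if the $Y_i$ are conditionally centered.

We apply this fact using Assumption~\ref{as:data}, \eqref{eq:mom} and \eqref{eq:reg}. For \eqref{eq:a} we use Markov's inequality and a union bound over $i$ instead. With probability at least $1-Cn^{-3}$, for all $i,k$ and $B\in\mathcal B$:
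\begin{align}
&|\langle P_i\rangle_i|\le1/N, &&|\langle P_i^2\rangle_i|\le1 &&(\text{all }z),\label{eq:a}\\
&\sum_i|\langle P_i\rangle_i|\le C\sqrt n, &&\Big|\sum_{i\le k}b_i\langle P_iBP_i\rangle_i\Big|\le C\sqrt n &&(\text{all }z),\label{eq:b}\\
&\sum_i\frac{x_i^\top(\I+P_i^{20})x_i}{n\Psi_{i-1}}\le C, &&\Big|\sum_{i\le k}\frac{b_i\langle P_i^{21}\rangle_i}{\Psi_{i-1}}\Big|\le C &&(z=z_0),\label{eq:c}\\
&\sum_i\frac{(u^\top P_ix_i)^2}n\le C, &&\Big|\sum_{i\le k}b_i\langle P_iuu^\top P_i\rangle_i\Big|\le \frac CN &&(z=\lambda).\label{eq:d}
\end{align}
Indeed, up to constants, the conditional $L^{10}$ norms of the terms are $n^{-1/2}$ and $Nn^{-1/2}$ in \eqref{eq:a} and \eqref{eq:b}, $1/n$ and $N/n$ in \eqref{eq:c}, and $1/n$ in \eqref{eq:d}.

\emph{Induction.} Work on this event, and suppose that $0,\dots,k-1$ are regular. For $i\le k$, let $q_i=x_i^\top P_ix_i/n$. By \eqref{eq:reg}, \eqref{eq:P} and \eqref{eq:a},
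\[
|q_i-\delta_i(\bQ(z))|\le|\langle P_i\rangle_i|+e_{i-1}+CN^2/n\le C/N,\qquad |P_ix_i|^2/n\le C .
\]
Thus $1+a_iq_i\ge c$, which implies $H_i\succ0$. Put $\beta_i=a_i/(1+a_iq_i)$, so that $|\beta_i-b_i|\le C|q_i-\delta_i(\bQ(z))|$. The Sherman--Morrison formula gives $G_i=P_i-\beta_iP_ix_ix_i^\top P_i/n$. With \eqref{eq:P}, this yields
\begin{equation}\label{eq:inc}
G_i-G_{i-1}=-\frac{b_i}nP_i(x_ix_i^\top-\C_i)P_i-\frac{\beta_i-b_i}nP_ix_ix_i^\top P_i+O(N^3/n^2).
\end{equation}
Take the trace against $B$, sum over $i$, and use \eqref{eq:b}. We obtain $e_m\le Cn^{-1/2}+\frac Cn\sum_{i<m}e_i$ for all $m\le k$. Gronwall's inequality gives $e_k\le Cn^{-1/2}\le1/N$.

To bound $\Psi_k$, take $z=z_0$, put $v=P_ix_i/\sqrt n$, and expand $\tr(P_i-\beta_ivv^\top)^{20}$. A word with $l\ge2$ factors $vv^\top$ has trace $\prod_{s=1}^lv^\top P_i^{r_s}v$, where $\sum_sr_s=20-l$. By H\"older's inequality in an eigenbasis of $P_i$, this is at most
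\[
|v|^{2l-2}\,v^\top P_i^{20-l}v\le C\,x_i^\top(\I+P_i^{20})x_i/n .
\]
The words with $l=1$ contribute $-20\beta_ix_i^\top P_i^{21}x_i/n$. Replacing $\beta_i$ by $b_i$ costs at most $Cx_i^\top P_i^{20}x_i/n$, because $|\beta_i-b_i|\,\|P_i\|\le C$. On the other hand, the convexity of $M\mapsto\tr M^{20}$ and \eqref{eq:P} give
\[
\tr G_{i-1}^{20}\ge\tr P_i^{20}-\frac{20b_i}n\tr(\C_iP_i^{21})-\frac{C\Psi_{i-1}}n .
\]
Altogether,
\[
\Psi_i-\Psi_{i-1}\le-20b_i\langle P_i^{21}\rangle_i+\frac Cnx_i^\top(\I+P_i^{20})x_i+\frac Cn\Psi_{i-1}.
\]
Divide by $\Psi_{i-1}$, sum, and use $\log(1+t)\le t$ and \eqref{eq:c}. We get $\Psi_k\le C\Psi_0\le Cn\le n^2$. So $k$ is regular.

\emph{Conclusion.} All indices are regular, and $e_k\le Cn^{-1/2}$. Summing \eqref{eq:inc} at $z=\lambda$ and using \eqref{eq:d} gives $|u^\top(G_k(\lambda)-\bQ)u|\le C/N$. Finally, $H^S=H_{n-|S|}(\lambda)+O(1/n)$ in operator norm, and $H_{n-|S|}(\lambda)\succeq\frac\eta2\I$.
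\end{proof}

Lemma~\ref{lem:det}(a) and this proof remain valid when every sample is declared unlabeled and $\alpha_u=1$. Since $\ls\le C_L$, it follows that
\begin{equation}\label{eq:norm}
\P\big(\|X\|\le C\sqrt n\big)\ge1-Cn^{-3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:edge}]
We may shrink $\eta$ so that $\ls+\eta\le1/\eta$. Proposition~\ref{pr:res} at $\lambda=\ls+\eta$ gives $\P(\hat\lambda\ge\ls+\eta)\le Cn^{-3}$.

For the other side, let $\epsilon>0$ be a small constant chosen below. Put $A_1=\bQ(\ls+\epsilon)$ and $A_2=\bQ(\ls+2\epsilon)\preceq A_1$. Apply \eqref{eq:iso}, with $\epsilon$ in place of $\eta$, at these two values of $\lambda$, taking for $u$ the top eigenvectors of $A_1$ and of $A_1-A_2$. It suffices to show that, for large $n$, these four estimates exclude $\hat\lambda\le\ls-\eta$.

If that inequality holds, the two random resolvents have norm at most $1/\eta$, and their difference has norm at most $\epsilon/\eta^2$. The four estimates then give $\|A_1\|\le2/\eta$ and $\|A_1-A_2\|\le2\epsilon/\eta^2$.

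Consider $G(s)=A_2+s(A_1-A_2)$ for $0\le s\le3$. By Lemma~\ref{lem:det}(a) and \eqref{eq:den}, we have $G(s)\succeq c\I$ and $1+a_i\delta_i(G(s))\ge c-C\epsilon$, with constants independent of $\epsilon$. For small $\epsilon$, the path is therefore feasible, and $\|\partial_s^2\mathcal F(G(s))\|\le C\epsilon^2$. Hence
\[
\mathcal F(G(3))\preceq3\mathcal F(G(1))-2\mathcal F(G(0))+C\epsilon^2\I=(\ls-\epsilon+C\epsilon^2)\I .
\]
For $\epsilon<1/C$, this contradicts the definition of $\ls$.
\end{proof}

\section{Distribution of the Scores}\label{app:stein}

Fix $\theta\in\Theta$ and a group $J$ of class $j$.

\subsection{Leave-one-out estimates}

For $|S|\le2$, let $\Omega^S$ be the event that \eqref{eq:good} holds and $\|X^S\|\le C\sqrt n$, with $C$ as in \eqref{eq:norm}. On $\Omega^S$, put $Q^S=(H^S)^{-1}$ and $w^S=\frac1nQ^S\sum_{i\notin S}y_ix_i$. Off $\Omega^S$, put $Q^S=\bQ$ and $w^S=0$.

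These objects are independent of the samples in $S$. The bounds $\|Q^S\|+|w^S|\le C$ and $|\tr B(Q^S-\bQ)|\le C\sqrt n$, for $B\in\mathcal B$, now hold everywhere. We write $Sk$ for $S\cup\{k\}$ and omit an empty $S$. This redefines $w$ only on an event of probability $O(n^{-3})$, which affects neither part of Theorem~\ref{th:main}. Exchangeability within each group is preserved.

We write $Y=O_q(t)$ if $\|Y\|_{L^q}\le Ct$. We use two rules repeatedly.
\begin{itemize}
\item Let $v$ and $M$ be independent of $x_k$. If $|v|=O_q(t)$ with $q\le20$, then $x_k^\top v=O_q(t)$. If $\|M\|_F=O_q(t)$ with $q\le10$, then $x_k^\top Mx_k-\tr M\C_k=O_q(t)$.
\item An \emph{exceptional event} $\mathcal E$ is a union of boundedly many complements of events $\Omega^S$. It has probability $O(n^{-3})$. So $Y=O_r(t)$ implies $Y\one_{\mathcal E}=O_q(t\,n^{-3/q+3/r})$ for $q\le r\le\infty$.
\end{itemize}

For $k\notin S$, let $Z_k^S=(1+a_k\delta_k)x_k^\top w^S-\delta_ky_k$. We always have $|Z^S_k|\le C\sqrt n$. If also $|S|\le1$, put
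\[
\rho_k^S=\tilde y_k-b_kx_k^\top w^{Sk}=O_{20}(1),\qquad q_k^S=\tfrac1nx_k^\top Q^{Sk}x_k=\delta_k+O_{10}(n^{-1/2}).
\]
Let $\gamma_k^S=(1+a_k\delta_k)/(1+a_kq_k^S)$ on $\Omega^S\cap\Omega^{Sk}$, and $\gamma^S_k=1$ elsewhere. On that event, $(1+a_kq_k^S)^{-1}=1-a_kx_k^\top Q^Sx_k/n$ is bounded. So $|\gamma_k^S|\le C$ and $\gamma_k^S=1+O_{10}(n^{-1/2})$. On the same event, the Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
\begin{gathered}
w^S-w^{Sk}=\tfrac1n\gamma_k^S\rho_k^SQ^{Sk}x_k,\qquad (1+a_k\delta_k)Q^Sx_k=\gamma_k^SQ^{Sk}x_k,\\
Z_k^S-x_k^\top w^{Sk}=(q_k^S-\delta_k)\gamma_k^S\rho_k^S .
\end{gathered}
\end{equation}
The two rules then yield
\begin{equation}\label{eq:est}
|w^S-w^{Sk}|=O_6(n^{-1/2}),\qquad \rho_i^m-\rho_i=O_6(n^{-1/2}),\qquad Z_k^S=x_k^\top w^{Sk}+O_3(n^{-1/2}).
\end{equation}
In particular, $Z_k^S=O_3(1)$. Finally, for $i\ne m$ define
\begin{gather*}
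u_m=\bw^\top x_m,\qquad \zeta_i(v)=\tilde y_i(x_i-\mu_i)-b_i(x_ix_i^\top-\C_i)v,\\
\xi_{mi}=\tfrac1nx_m^\top\bQ\,\zeta_i(w^{mi}),\qquad \Delta_{mi}=Z_m-Z_m^i .
\end{gather*}
Let $\E_i$ denote integration over $x_i$ alone. Then $(\E_i|\xi_{mi}|^{10})^{1/10}\le C|x_m|/n$, so $\xi_{mi}=O_{10}(n^{-1/2})$.

\subsection{A Stein identity for the empirical law}

The next identity holds for the realized scores, not only in expectation. Put $T_j=\frac1n\sum_iV_{ji}\rho_i^2$.

\begin{proposition}\label{pr:stein}
Let $g(u,z)$ be measurable and continuously differentiable in $z$, with $|\partial_zg|\le C$ and $|g|\le C(1+|u|+|z|)$. Write $g_m=g(u_m,\cdot)$. Then
\[
\E\Big|\frac1n\sum_{m\in J}\big[(Z_m-u_m)g_m(Z_m)-T_jg_m'(Z_m)\big]\Big|\le\frac C{\sqrt n}+\mathcal R(g),
\]
where
\[
\mathcal R(g)=\frac1n\sum_{m\in J}\sum_{i\ne m}\E\,|\xi_{mi}|\,\big|g_m(Z_m)-g_m(Z_m^i)-\Delta_{mi}g_m'(Z_m)\big| .
\]
\end{proposition}

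\begin{proof}
Since $g_m(Z_m)=O_2(1)$ and $g_m'$ is bounded, it suffices to prove that
\begin{align}
Z_m-u_m&=\sum_{i\ne m}\xi_{mi}+O_2(n^{-1/2}),\label{eq:s1}\\
\frac1n\sum_{m\in J}\sum_{i\ne m}\xi_{mi}g_m(Z_m^i)&=O_1(n^{-1/2}),\label{eq:s2}\\
\sum_{i\ne m}\xi_{mi}\Delta_{mi}&=T_j+O_1(n^{-1/2})\qquad(m\in J).\label{eq:s3}
\end{align}

\emph{Proof of \eqref{eq:s1}.} Let $R=\bQ^{-1}(w^m-\bw)-\frac1n\sum_{i\ne m}\zeta_i(w^{mi})$, which is independent of $x_m$. On $\Omega^m$ we have
\[
\lambda w^m=\frac1n\sum_{i\ne m}(y_i-a_ix_i^\top w^m)x_i=\frac1n\sum_{i\ne m}(\tilde y_i-b_iZ_i^m)x_i .
\]
Recall that $\bQ^{-1}=\lambda\I+\frac1n\sum_ib_i\C_i$ and $\bQ^{-1}\bw=\frac1n\sum_i\tilde y_i\mu_i$. Hence, on $\Omega^m$,
\[
R=-\frac1n\sum_{i\ne m}b_i(Z_i^m-x_i^\top w^{mi})x_i+\frac1n\sum_{i\ne m}b_i\C_i(w^m-w^{mi})+O(1/n).
\]
The first term has norm at most $\frac Cn\|X^m\|\big(\sum_{i\ne m}(Z_i^m-x_i^\top w^{mi})^2\big)^{1/2}$. By \eqref{eq:est}, $|R|\one_{\Omega^m}=O_2(n^{-1/2})$. Off $\Omega^m$, the crude bound $|R|=O_{10}(\sqrt n)$ contributes $O_2(n^{-7/10})$. Therefore $x_m^\top\bQ R=O_2(n^{-1/2})$, and \eqref{eq:est} gives \eqref{eq:s1}.

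\emph{Proof of \eqref{eq:s2}.} We may insert $\one_{\Omega^i}$ in each term, because $\xi_{mi}g_m(Z_m^i)=O_2(n^{-1/2})$ contributes only $O_1(n^{-2})$ off $\Omega^i$. Define
\[
v^S=\frac{\one_{\Omega^S}}n\sum_{m\in J\setminus S}g_m(Z_m^S)\bQ x_m,\qquad
M^i=\frac{\one_{\Omega^i}}n\sum_{m\in J\setminus\{i\}}g_m(Z_m^i)\bQ x_m(w^{mi}-w^i)^\top .
\]
The sum to be bounded becomes
\[
\frac1n\sum_iY_i-\frac1n\sum_ib_i\big(x_i^\top M^ix_i-\tr M^i\C_i\big),\qquad Y_i=(v^i)^\top\zeta_i(w^i).
\]
The matrix $M^i$ is independent of $x_i$. Since $\|X^i\|\le C\sqrt n$ on $\Omega^i$,
\[
\|M^i\|_F\le\frac C{\sqrt n}\Big(\sum_{m\in J\setminus\{i\}}g_m(Z_m^i)^2|w^{mi}-w^i|^2\Big)^{1/2}=O_2(n^{-1/2}),
\]
by \eqref{eq:est} and $\frac13+\frac16=\frac12$. So the second sum is $O_2(n^{-1/2})$.

For the first sum, note that $\sum_{m\in J\setminus S}g_m(Z_m^S)^2\le C(n+\|X^S\|^2)\le Cn$ on $\Omega^S$. Hence $|v^S|\le C$ and $Y_i=O_2(1)$. For $k\ne i$, the Lipschitz bound on $g_m$ gives, on $\Omega^i\cap\Omega^{ik}$,
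\[
|v^i-v^{ik}|\le C|w^i-w^{ik}|+Cn^{-1/2}|g_k(Z_k^i)| .
\]
So $|v^i-v^{ik}|=O_2(n^{-1/2})$. Put $Y_i^k=(v^{ik})^\top\zeta_i(w^{ik})$. Integrating first over $x_i$ shows that $Y_i-Y_i^k=O_2(n^{-1/2})$. Now $\E_iY_i=\E_iY_i^k=0$, and $Y_i^k$ does not depend on $x_k$. Therefore
\[
\E[Y_iY_k]=\E\big[(Y_i-Y_i^k)(Y_k-Y_k^i)\big]=O(1/n).
\]
It follows that $\E(\sum_iY_i)^2\le Cn$, which proves \eqref{eq:s2}.

\emph{Proof of \eqref{eq:s3}.} Let $p=x_m^\top Q^{mi}x_i/n=O_{20}(n^{-1/2})$. Outside an exceptional event, \eqref{eq:loo} gives
\[
\Delta_{mi}=\gamma_i\gamma_m^i\rho_i\,p,\qquad x_m^\top(w^m-w^{mi})=\gamma_i^m\rho_i^m\,p .
\]
The two coefficients of $p$ differ by $O_6(n^{-1/2})$. On the exceptional event, use $|\Delta_{mi}|\le C\sqrt n$ and $x_m^\top(w^m-w^{mi})=O_{20}(1)$. We obtain the first of the two estimates
\[
\Delta_{mi}=x_m^\top(w^m-w^{mi})+O_2(1/n),\qquad \xi_{mi}=\tfrac1n\rho_i^m\,x_m^\top\bQ x_i+O_2(1/n).
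\]
The second holds because $\zeta_i(w^{mi})-\rho_i^mx_i$ is bounded and independent of $x_m$. Both $\Delta_{mi}$ and $\xi_{mi}$ are $O_2(n^{-1/2})$, so
\[
\sum_{i\ne m}\xi_{mi}\Delta_{mi}=x_m^\top Kx_m+O_1(n^{-1/2}),\qquad K=\frac1n\sum_{i\ne m}\rho_i^m\bQ x_i(w^m-w^{mi})^\top .
\]
The matrix $K$ is independent of $x_m$. By \eqref{eq:norm} and $\|X\|_F=O_{20}(n)$, we have $\|X^m\|=O_2(\sqrt n)$. Thus
\[
\|K\|_F\le\frac Cn\|X^m\|\Big(\sum_{i\ne m}(\rho_i^m)^2|w^m-w^{mi}|^2\Big)^{1/2}=O_1(n^{-1/2}),
\]
and $x_m^\top Kx_m=\tr(\C_jK)+O_1(n^{-1/2})$. By \eqref{eq:loo},
\[
\tr(\C_jK)=\frac1n\sum_{i\ne m}\gamma_i^m(\rho_i^m)^2\,\frac1nx_i^\top Q^{mi}\C_j\bQ x_i+O_1(n^{-1/2}).
\]
Here the exceptional events are negligible, because both sides are averages of terms that are $O_2(\sqrt n)$. Since $\C_j\bQ\C_i\in\mathcal B$, we have $\frac1nx_i^\top Q^{mi}\C_j\bQ x_i=V_{ji}+O_{10}(n^{-1/2})$. Replacing $\gamma_i^m$ by $1$ and $\rho_i^m$ by $\rho_i$ proves \eqref{eq:s3}.
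\end{proof}

\subsection{Identification of the variance}

\begin{lemma}\label{lem:var}
We have $T_j=\sigma_j^2+O_1(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\tilde y,b$ be the common values of $\tilde y_m,b_m$ on $J$. Apply Proposition~\ref{pr:stein} to $g=z-u$ and to $g=\tilde y-bu$. In both cases $\mathcal R(g)=0$, so
\[
\frac1n\sum_{m\in J}(Z_m-u_m)^2=\frac{|J|}nT_j+O_1(n^{-1/2}),\qquad \frac1n\sum_{m\in J}(Z_m-u_m)(\tilde y-bu_m)=O_1(n^{-1/2}).
\]
By \eqref{eq:est}, $\rho_m=(\tilde y-bu_m)-b(Z_m-u_m)+O_2(n^{-1/2})$. The $u_m$ are independent and have bounded fourth moments. Squaring and summing over the two groups of class $j$ gives
\[
\frac1n\sum_{m\in\mathcal C_j}\rho_m^2=s_j+\nu_jT_j+O_1(n^{-1/2}).
\]
Hence $T=Vs+\Gamma T+O_1(n^{-1/2})$, and Lemma~\ref{lem:det}(b) concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(i)}

Let $\mathcal D=\sup_t\E|\hat F_J(t)-F_j(t)|$, and fix $h\ge n^{-1/2}$. The function $F_j$ is $C$-Lipschitz because $\sigma_j\ge c$. By exchangeability, $\E\hat F_J(t)=\P(Z_m\le t)$ for $m\in J$. Therefore
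\begin{equation}\label{eq:anti}
\sup_t\P(|Z_m-t|\le h)\le Ch+2\mathcal D .
\end{equation}

Let $\varphi_t$ equal $1$ on $(-\infty,t]$, equal $0$ on $[t+h,\infty)$, and be affine in between. Let $\bar\varphi_t(u)$ be its mean under $\mathcal N(u,\sigma_j^2)$. The Stein equation
\[
\sigma_j^2\,\partial_zg(u,z)-(z-u)g(u,z)=\varphi_t(z)-\bar\varphi_t(u)
\]
has a solution with $|g|\le\sqrt{\pi/2}/\sigma_j$ and $|\partial_zg|\le2/\sigma_j^2$ \cite[Lemma 2.4]{CGS}. Subtracting the equation at two points gives
\[
|\partial_zg(u,z')-\partial_zg(u,z)|\le C(1+|z-u|)|z'-z|+C|\varphi_t(z')-\varphi_t(z)| .
\]

\emph{The remainder.} We bound each term of $\mathcal R(g)$. Off $\Omega\cap\Omega^i$, its integrand is at most $C|\xi_{mi}||\Delta_{mi}|=O_2(1)$, which contributes $O(n^{-3/2})$. On $\Omega\cap\Omega^i$, \eqref{eq:loo} gives
\[
|\Delta_{mi}|\le D:=C\one_{\Omega^i}|\rho_i|\,|x_m^\top Q^ix_i|/n,\qquad\text{and}\qquad (\E_iD^{10})^{1/10}\le Cn^{-1/2}.
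\]
On this event, the integrand is at most
\[
C|\xi_{mi}|D^2\Big(1+|Z_m-u_m|+\frac1h\one\{|Z_m^i-t|\le h+D\}\Big).
\]
The first two summands contribute $O(n^{-3/2})$ by H\"older's inequality.

For the third, put $\psi(z)=(1+|z-t|/h)^{-2}$. The indicator is at most $(2+D/h)^2\psi(Z_m^i)$. The variable $Z_m^i$ does not depend on $x_i$, and $|x_m|\le C\sqrt n$ on $\Omega^i$. Integrating first over $x_i$, and using $h\ge n^{-1/2}$, bounds this contribution by
\[
Cn^{-3/2}h^{-1}\,\E\big[\one_{\Omega^i}\psi(Z_m^i)\big].
\]
For a suitable constant $C_1$, the event $D\le C_1h$ has probability at least $1/2$ given all samples except $x_i$. On its intersection with $\Omega\cap\Omega^i$, we have $\psi(Z_m^i)\le C\psi(Z_m)$. Hence
\[
\E\big[\one_{\Omega^i}\psi(Z_m^i)\big]\le C\,\E\psi(Z_m)+Cn^{-3}\le C(h+\mathcal D),
\]
where the last step sums \eqref{eq:anti} over intervals of length $2h$. We have proved that
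\[
\mathcal R(g)\le Cn^{-1/2}(1+\mathcal D/h).
\]

\emph{Conclusion.} Combine this bound with Proposition~\ref{pr:stein}, Lemma~\ref{lem:var} and the Stein equation. The variables $\bar\varphi_t(u_m)$, $m\in J$, are bounded and independent, with mean $\int\varphi_t\,dF_j$. Since $|J|\ge n/L$, we obtain, uniformly in $t$,
\[
\E\Big|\int\varphi_t\,d\hat F_J-\int\varphi_t\,dF_j\Big|\le\frac C{\sqrt n}\Big(1+\frac{\mathcal D}h\Big).
\]
As $\varphi_{t-h}\le\one_{(-\infty,t]}\le\varphi_t$, it follows that
\[
\mathcal D\le C_2h+\frac{C_2\,\mathcal D}{h\sqrt n},
\]
with $C_2\ge1$ independent of $h$. The choice $h=2C_2/\sqrt n$ gives $\mathcal D\le4C_2^2/\sqrt n$.

The same bound holds for the left limit $\hat F_J(0^-)$, because $F_j$ is continuous. This gives the bound on $\hat\eps$. The statement for a single point follows from $\E\hat F_J(t)=\P(Z_m\le t)$. \qed

\section{Uniformity in the Hyperparameters}

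\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
\emph{A deterministic sequence $\theta\in\Theta$.} Let $\varphi$ be smooth with compactly supported derivative; the constants in this step may depend on $\varphi$. Put
\[
Y=\frac1n\sum_{m\in J}\varphi(Z_m),\qquad Y^k=\frac1n\sum_{m\in J\setminus\{k\}}\varphi(Z_m^k).
\]
On $\Omega\cap\Omega^k$, Taylor's formula gives
\[
Y-Y^k=v^\top(w-w^k)+O\big(n^{-1}+|w-w^k|^2\big),\qquad v=\frac{\one_{\Omega^k}}n\sum_{m\in J\setminus\{k\}}(1+a_m\delta_m)\varphi'(Z_m^k)x_m .
\]
The vector $v$ is bounded and independent of $x_k$. By \eqref{eq:loo}, and because $Y$ and $Y^k$ are bounded, $Y-Y^k=O_3(1/n)$. Since $Y^k$ does not depend on $x_k$, the Doob martingale differences of $Y$ are $O_3(1/n)$. Burkholder's inequality gives $Y-\E Y=O_3(n^{-1/2})$, so $Y-\E Y\to0$ almost surely by Borel--Cantelli.

With part (i), we get $\int\varphi\,d(\hat F_J-F_j)\to0$ almost surely, simultaneously for a countable family of smoothed step functions. The $F_j$ are uniformly Lipschitz and tight. Hence $\sup_t|\hat F_J-F_j|\to0$ almost surely, and also in $L^1$.

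\emph{A net.} Let $\hat W_\theta$ be the empirical distribution function of the raw scores $f(x_m)$, $m\in J$. Its prediction is $W_\theta(t)=F_j((1+a_m\delta_m)t-\delta_my_m)$, which is $C$-Lipschitz. The uniform distance between these two functions equals $\sup_t|\hat F_J-F_j|$.

For a small $\epsilon>0$, take an $\epsilon$-net contained in $\Theta$. Its size is bounded independently of $n$, so the first step applies to all its points at once. Let $\theta\in\Theta$ be within $\epsilon$ of a net point $\theta'$. On the event $\Omega$ associated with $\theta'$, we have $\|H(\theta)-H(\theta')\|\le C\epsilon$. Hence $H(\theta)\succeq\frac\eta8\I$ and
\begin{equation}\label{eq:lip}
\|H(\theta)^{-1}-H(\theta')^{-1}\|\le C\epsilon,\qquad \frac1n\sum_m\big(f_\theta(x_m)-f_{\theta'}(x_m)\big)^2\le C\epsilon^2 .
\end{equation}
At most $C\epsilon n$ scores move by more than $\sqrt\epsilon$, so
\[
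\|\hat W_\theta-W_{\theta'}\|_\infty\le C\sqrt\epsilon+\|\hat W_{\theta'}-W_{\theta'}\|_\infty .
\]
Taking expectations at fixed $\theta$ and $t$, and using part (i) at $\theta$, gives $\|W_\theta-W_{\theta'}\|_\infty\le C\sqrt\epsilon+o(1)$, uniformly in $\theta$. The two bounds imply $\limsup_n\sup_\theta\|\hat W_\theta-W_\theta\|_\infty\le C\sqrt\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
For a labeled point $m$, we have $h_m=q_m/(1+\alpha_\ell q_m)$ on $\Omega\cap\Omega^m$, and $\P(|q_m-\delta_m|>n^{-1/10})\le Cn^{-4}$. Put $\bar h_m=\delta_m/(1+\alpha_\ell\delta_m)$. For each $\theta\in\Theta$, a union bound gives $\max_m|h_m-\bar h_m|\le n^{-1/10}$ with probability at least $1-Cn^{-2}$.

By \eqref{eq:lip}, each $h_m$ changes by at most $C\epsilon$ between $\theta$ and a neighboring net point $\theta'$. The good events at $\theta$ and $\theta'$ intersect, so the deterministic numbers $\bar h_m$ change by at most $C\epsilon+2n^{-1/10}$. Hence $\sup_\theta\max_m|h_m-\bar h_m|\to0$ almost surely.

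Now $y_mZ_m=(1+\alpha_\ell\delta_m)\big(y_mf(x_m)-\bar h_m\big)$. Apply Theorem~\ref{th:main}(ii) to the labeled groups, and use the Lipschitz bound on $F_j$ and the assumption on the class proportions. This gives $\sup_\theta|\hat\eps_{\rm loo}-\eps_\star|\to0$, and thus $\sup_\theta|\hat\eps_{\rm loo}-\hat\eps|\to0$, almost surely. The excess error of $\hat\theta$ is at most twice this supremum.
\end{proof}

\end{document}
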